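\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cl}[1]{\mathsf{#1}}

\title{Debate without Stability under Independent Judgments:\\ A Protocol and a Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In recursive debate, a liar can hide a flaw where nobody can afford to look. The known remedies pay $\rho^d$ for an argument of depth $d$ and stability $\rho$, which is optimal for a single argument and worst-case human judgments. We study two opposing arguments and independent judgments.

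We give a protocol that uses $O(\Delta k^2s^2)$ judgments, whatever the size or stability of the arguments. Here arguments have $s$-bit descriptions, which may be chosen after seeing all judgments, and each step reads at most $k$ judgments. We assume that the judge knows the distribution of judgments and is not charged for computation, that no assignment of judgments makes both arguments flawless, and that the honest argument has \emph{spill} at most $\Delta$, which bounds how many judgments one flaw tends to implicate. The analysis uses a form of the Lov\'asz Local Lemma with the probability of a union in place of a sum of probabilities.

If opposing arguments exclude each other only under the actual judgments, the picture reverses. For almost every oracle there is a problem on which exactly the correct answer has a flawless argument, yet no polynomial-time protocol is truthful at all inverse-polynomially approximate Nash equilibria. A Stackelberg protocol does succeed. We deduce this from the theorem that, relative to a random oracle, $\Delta^p_j\neq\Sigma^p_j\cap\Pi^p_j$ at every level $j$ of the polynomial hierarchy. The case $j=1$ was known.
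\end{abstract}

\section{Introduction}

Debate is meant to let a person supervise reasoning that is too long to read \cite{ICA}. One debater splits a claim into subclaims, the other picks one to contest, and the person rules on the small question that remains at the end. The weak point is the choice of subclaim. A false argument has a flaw somewhere, but finding it may be intractable. This is the \emph{obfuscated arguments problem} \cite{Barnes}.

Brown-Cohen, Irving, Piliouras, Chen, Li and Xun \cite{PE} addressed it with prover-estimator debate. Their protocol handles \emph{stable} arguments, and it is truthful at Stackelberg equilibrium, where the critic is optimized against a fixed prover. Li, Xun, Chen and Brown-Cohen \cite{FBS} removed the need for this ordering. They also proved that checking a depth-$d$ argument of sensitivity $\rho$ takes $\Omega(\rho^d)$ black-box judgments, and concluded that further progress needs assumptions about the judgments themselves.

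Two resources lie outside that lower bound. The first is a counterargument: the honest side may have a flawless argument of its own, even if it understands nothing of its opponent's. Combining counterarguments with resistance to obfuscation is a direction proposed in \cite{PE}. The second is a distribution on judgments, and the most basic distribution makes them independent. We ask whether these two resources can replace stability, in a game where neither debater is trained against the other.

\paragraph{Our Approach.}
Both debaters submit arguments. For each question, the judge estimates the probability that it is involved in a flaw, and then asks the most suspicious one. An argument loses when a flaw is found, or when the estimates add up to more than a flawless argument could plausibly produce. So the judge can reject an argument without locating its flaw.

The danger is a stalemate in which both arguments look nearly flawless and no question looks suspicious. We prove that this cannot happen under independence. In such a state, some assignment of judgments would make both arguments flawless.

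\paragraph{Our Results.}
The answer depends on \emph{why} two opposing arguments cannot both be right.
\begin{enumerate}
\item \textbf{A protocol} (Theorem~\ref{thm:protocol}). Suppose that judgments are independent with a known distribution, and that opposing arguments exclude each other under every assignment of judgments. Then a flawless argument of small spill defeats every opposing argument, using a number of judgments that does not depend on size, depth or stability. Approximate Nash equilibria are then truthful on every input that has such an argument.
\item \textbf{A barrier} (Theorem~\ref{thm:barrier}). Suppose that they exclude each other only under the actual judgments. Then obfuscation survives for almost every oracle, even for read-once arguments and a verifier that sees both debaters' weights. There is a problem on which the honest side has a flawless argument and Stackelberg training works, but no polynomial-time protocol is truthful at approximate Nash equilibrium.
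\item \textbf{The hierarchy behind the barrier} (Theorem~\ref{thm:hierarchy}). Relative to a random oracle, $\Sigma^p_j\cap\Pi^p_j\not\subseteq\cl{BPP}^{\Sigma^p_{j-1}}$ for every $j\geq1$. The barrier uses $j=2$.
\end{enumerate}

The protocol falls short of a general solution to obfuscation. It saves judgments and not computation, so it does not address flaws hidden by pure mathematics, such as the primality example of \cite{Barnes}. We were also unable to remove the spill hypothesis, except for arguments fixed before the judgments are drawn (Proposition~\ref{prop:fixed}).

\section{Related work}

Doubly-efficient debate \cite{DED} avoids obfuscation by having the debaters work through the entire argument. Chen, Kalai and Xi \cite{CKX} give single-prover protocols for robust computations and for low-degree oracles. Our protocol requires neither robustness nor algebraic structure.

Querying variables that are likely to lie in a certificate is a classical technique \cite{BI,Tardos}. For product distributions it was developed by Kahn, Saks and Smyth \cite{KSS} and by Smyth \cite{Smyth}, using a dual form of Reimer's inequality \cite{Reimer}. Its cost there is polynomial in the reciprocal of the error. We need exponentially small error, because the dishonest debater chooses among exponentially many arguments. Our Lemma~\ref{lem:lll} inserts the Kahn--Saks--Smyth inequality into the usual induction for the Local Lemma \cite{EL}, organized one variable at a time as in \cite{WW}. We do not know an earlier source for the resulting statement. Rosen, Segev and Shahaf \cite{RSS} prove black-box limits on hard total search problems with few solutions, and Fleming et al.\ \cite{TFNP} study total search problems over a random oracle.

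Bennett and Gill \cite{BG} asked whether $\cl P\neq\cl{NP}\cap\cl{coNP}$ relative to a random oracle. Ghosal et al.\ \cite{GIKKLS} gave a conditional answer. An unconditional one, with unambiguous witnesses and immunity, appears in Istrate \cite{Istrate}. We claim no novelty for the case $j=1$, and our counting construction may overlap with those used for it. At higher levels, Fortnow and Yamakami \cite{FY} separated $\Delta^p_j$ from $\Sigma^p_j\cap\Pi^p_j$ for generic oracles. For random oracles, Aaronson \cite{Aaronson} proved $\Pi^p_2\not\subseteq\cl P^{\cl{NP}}$, and Rossman, Servedio and Tan \cite{RST} proved that the hierarchy is infinite. We use their circuit lower bound. What we add is that \emph{both} answers have certificates, as the debate setting requires.

The idea of certifying absence through a known count is borrowed from Feigenbaum and Fortnow \cite{FF}. The idea of making many errors coincide on a rare event comes from the hat puzzle of \cite{EMV}.

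\section{Preliminaries}

\subsection{Judgments and oracles}
For the protocol, $U$ is a finite set of questions and $\cO=(\cO_v)_{v\in U}$ lists the human judgments. They are independent random variables with finite ranges, not necessarily identically distributed. They are drawn once, so repeating a question gives the same answer. An \emph{assignment} gives each question a value in its range. A partial assignment $\sigma$ has domain $\dom\sigma$, and conditioning on $\sigma$ means conditioning on $\cO$ extending it.

For the barrier, $\cO:\{0,1\}^*\to\{0,1\}$ is a uniformly random oracle. We write $\Sigma_j^{\cO}$ and $\Pi_j^{\cO}$ for the levels of the polynomial hierarchy relative to $\cO$. Level $0$ is $\cl P^{\cO}$, and $\Delta_j^{\cO}=\cl P^{\Sigma_{j-1}^{\cO}}$.

\subsection{Game theory}
All games are zero-sum. A pair of mixed strategies is an \emph{$\alpha$-approximate Nash equilibrium} if neither player can gain more than $\alpha$ by deviating. In an \emph{$\alpha$-approximate Stackelberg equilibrium}, the follower answers each pure strategy of the leader to within $\alpha$ of optimally. The leader's strategy is then within $\alpha$ of optimal against these answers.

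\section{Debate protocols and games}

The barrier applies to a generous model, in which the debaters may be trained separately for every input.

\begin{definition}
A \emph{polynomial protocol} is a randomized polynomial-time oracle machine $V$. It receives an input $x$ and two strings $w_A,w_B$ of length $\poly(|x|)$, the \emph{weights} of the debaters, and outputs $\pm1$. The first bit of $w_A$ is $A$'s answer. In the game at $x$, the players choose their weights and $A$ receives $\E[V^{\cO}(x,w_A,w_B)]$.

The protocol is \emph{Nash-truthful} for a language $L$ if there is a polynomial $P$ with the following property. For all but finitely many $x$, in every $1/P(|x|)$-approximate Nash equilibrium, $A$ answers $L(x)$ with probability at least $2/3$.
\end{definition}

The verifier can interpret weights as oracle circuits and run them. The model therefore includes many rounds, private messages, cross-examination, rewinding and inspection of weights.

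\section{Arguments and their flaws}

\begin{definition}
A \emph{check} is a decision tree that reads at most $k$ judgments and then passes or fails. We take $k\geq2$. An \emph{argument} is a finite set of checks, and it is \emph{flawless} if they all pass. Two arguments \emph{clash} if no assignment makes both flawless.
\end{definition}

A recursive decomposition, together with a debater who answers its subclaims, is an argument in this sense. Each internal node has a check that the answer there follows from the answers at its children. Each leaf has a check against the human. The bound $k$ includes any judgments that the debater consults to produce these subclaims and answers. If the inference rules are valid for every oracle, then arguments for opposite conclusions clash, even if they have no subclaim in common.

For an argument $a$, let $Z_a$ be the set of questions read by its failing checks. Let $\nu_a$ be the largest number of failing checks that read pairwise disjoint sets. Both depend on $\cO$. The \emph{plausibility} of $a$ is $\pi_a(\sigma)=\Pr[a\text{ is flawless}\mid\sigma]$.

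\begin{definition}[Spill]
An argument $a$ has \emph{spill at most $\Delta$} if, whenever $\pi_a(\sigma)>0$,
\[
\E\bigl[\,|Z_a\setminus\dom\sigma|\bigm|\sigma\bigr]\leq\Delta\bigl(1+\E[\nu_a\mid\sigma]\bigr).
\]
\end{definition}

It suffices that $|Z_a|\leq\Delta\nu_a$ under every assignment. Here are three examples.
\begin{itemize}
\item A conjunction of $T$ claims about disjoint sets of judgments has spill at most $k$, although it is as unstable as an argument can be.
\item If each question can be read by at most $D$ checks, the spill is at most $Dk^2$. Indeed, a largest disjoint family of failing checks reads at most $k\nu_a$ questions, and every failing check that reads anything reads one of them.
\item The claim that $T$ judgments are pairwise distinct has spill at most $3$, although each question is read by $T-1$ checks.
\end{itemize}

\section{The Protocol and the Barrier}

\subsection{The protocol}

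\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Adjudicating arguments $a$ and $b$, with threshold $R$ and budget $Q$.}

Let $\sigma$ record the judgments obtained so far. Start with $\sigma$ empty and repeat:
\begin{enumerate}
\item For $c\in\{a,b\}$ and $v\notin\dom\sigma$, compute the \emph{suspicion} $p_c(v)=\Pr[v\in Z_c\mid\sigma]$.
\item Disqualify $c$ if one of its checks fails after reading only judgments in $\sigma$, or if $\sum_{v\notin\dom\sigma}p_c(v)>R$.
\item If exactly one argument is disqualified, the other wins. If both are, declare a draw.
\item If $Q$ questions have been asked, declare a draw. Otherwise ask a question $v\notin\dom\sigma$ that maximizes $\max(p_a(v),p_b(v))$, breaking ties by a fixed order.
\end{enumerate}
\end{minipage}}
\caption{The protocol. Only step 4 consults the human.}
\label{fig:protocol}
\end{figure}

\begin{theorem}\label{thm:protocol}
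Let the judgments be independent, with a distribution known to the judge. Let $\cA$ be a fixed family of at most $2^s$ arguments whose checks read at most $k$ judgments. For an integer $\Delta\geq1$ and $0<\gamma<1$, set
\[
m=\lceil 2s+\ln(2/\gamma)\rceil,\qquad R=9\Delta km,\qquad Q=270\Delta k^2m^2.
\]
With probability at least $1-\gamma$ over $\cO$, the following holds for all clashing pairs $a,b\in\cA$ at once. If $a$ is flawless and has spill at most $\Delta$, then $a$ wins the protocol of Figure~\ref{fig:protocol}.
\end{theorem}

The opposing argument $b$ may have any spill. Because the conclusion covers all pairs, both debaters may choose their arguments with full knowledge of $\cO$. The family may also contain the arguments for all inputs of length $n$, which adds $n$ to $s$.

To obtain a game, let both debaters simultaneously submit an answer and an argument for it. If the answers agree, both receive $0$. Otherwise the protocol is run, with payoff $1$ for a win, $-1$ for a loss and $0$ for a draw.

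\begin{corollary}\label{cor:nash}
In the setting of Theorem~\ref{thm:protocol}, suppose that arguments for opposite answers to an input always clash. With probability at least $1-\gamma$, the following holds on every input whose correct answer has a flawless argument of spill at most $\Delta$. In every $\alpha$-approximate Nash equilibrium, each debater answers incorrectly with probability at most $2\alpha$.
\end{corollary}

Independence cannot simply be dropped. Let $\cO$ be a uniformly random permutation of $\{1,\dots,N\}$, with $N$ even. Let $a$ assert that the judgments are distinct and that no odd question has value $1$. Let $b$ assert that no even question has value $1$. These arguments clash, both satisfy $|Z|\leq4\nu$, and exactly one is flawless. A judge who asks $Q$ questions finds the value $1$ with probability at most $Q/N$, and is right with probability at most $1/2+Q/N$.

For a single pair of arguments, the method of \cite{KSS,Smyth} needs no spill bound. Its dependence on the error is exponentially worse.

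\begin{proposition}\label{prop:fixed}
Let the judgments be independent with a known distribution, and fix any two clashing arguments. A judge asking at most $2k^2/\epsilon^2$ questions in expectation can reject one of them so that the rejected argument is flawless with probability at most $\epsilon$.
\end{proposition}

\subsection{The barrier}

\begin{theorem}\label{thm:barrier}
With probability $1$ over a random oracle $\cO$, there is a language $L$, decidable in time $2^{\poly(n)}$ with $\cO$, and a system of arguments with the following properties.
\begin{enumerate}
\item Arguments have polynomial-length descriptions and polynomial-time checks. Within an argument, no two checks read the same judgment.
\item On all but finitely many inputs, the correct answer has a flawless argument and the incorrect answer has none.
\item In some polynomial protocol, $A$ answers correctly on these inputs in every $\alpha$-approximate, $A$-leading Stackelberg equilibrium with $\alpha<1$.
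\item No polynomial protocol is Nash-truthful for $L$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hierarchy}
With probability $1$ over a random oracle $\cO$, for every $j\geq1$,
\[
\Sigma_j^{\cO}\cap\Pi_j^{\cO}\not\subseteq\cl{BPP}^{\Sigma_{j-1}^{\cO}}.
\]
In particular, $\Delta_j^{\cO}\neq\Sigma_j^{\cO}\cap\Pi_j^{\cO}$.
\end{theorem}

Both lower bounds remain true if the machines being ruled out also have an arbitrary auxiliary oracle, fixed before $\cO$ is drawn. Free computation therefore does not overcome the barrier. The arguments in Theorem~\ref{thm:barrier} meet every hypothesis of Corollary~\ref{cor:nash}, with polynomial parameters, except that they need not clash.

\subsection{Consequences for training}
For stable arguments, training the critic against a fixed prover is unnecessary \cite{FBS}. Theorem~\ref{thm:barrier} shows that this conclusion does not extend to unstable arguments, even when judgments are independent fair coins. Corollary~\ref{cor:nash} gives conditions under which it does extend. One of them is a design choice: the inference rules should be valid whatever the human says. Even a rule that holds with high probability over the judgments, for all inputs of a given length at once, can be enough to permit obfuscation.

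\section{Technical Overview}

\paragraph{No stalemate, via the Local Lemma.}
A \emph{pattern} is a partial assignment, and it \emph{occurs} if $\cO$ extends it. The failing branches of the checks are patterns. For clashing arguments, at least one of them always occurs. The protocol rests on the following lemma.

\begin{lemma}[Local Lemma for unions]\label{lem:lll}
Let $k\geq2$, and consider a family of patterns on a finite product space, each fixing between $1$ and $k$ variables. Suppose that for every variable $v$,
\[
\Pr[\text{some pattern of the family that fixes $v$ occurs}]\leq\frac1{ek}.
\]
Then with positive probability no pattern of the family occurs.
\end{lemma}

The usual Local Lemma needs a bound on the \emph{sum} of the probabilities of the patterns that fix $v$. That sum can be exponentially larger, since one rare event may make many checks fail together.

By the lemma, there is always a question that is involved in a real flaw with probability $\Omega(1/k)$. While neither argument is disqualified, the expected number of unasked questions involved in flaws is at most $2R$. So the protocol ends after $O(kR)$ more questions in expectation.

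\paragraph{Protecting the honest argument.}
A flawless argument rarely becomes very implausible. By Talagrand's inequality, an argument of plausibility at least $e^{-m}$ has $O(km)$ disjoint flaws in expectation. The spill bound then keeps its total suspicion below $R$.

\paragraph{The barrier, via counting.}
Consider coins for which heads has a $\Sigma_j$ certificate, but whose value a $\Delta_j$ machine cannot predict. Arrange them in exponentially many rows, with about $r$ heads in a typical row. Choose the number of rows so that the fullest rows have exactly $t=r^2$ heads.

An input exhibits $t-1$ heads in one row and asks where the remaining head is. There cannot be two more heads, so exhibiting one also certifies that the other coins are tails. The difficulty is that there might be none: rows with $t-1$ heads are about $r$ times as common as rows with $t$.

We therefore admit each set of size $t-1$ with probability only $1/t$. A row with $t$ heads has $t$ chances to be admitted, while a row with $t-1$ heads has one. Since $t\gg r$, with high probability only rows of the first kind remain.

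\section{Discussion and Open Problems}

\paragraph{Theoretical.}
The main question left open is whether Theorem~\ref{thm:protocol} holds without a spill bound. It would suffice to improve the cost in Proposition~\ref{prop:fixed} to $\poly(k,\log(1/\epsilon))$ questions in the worst case. The obstacle is an argument in which a single flaw implicates exponentially many judgments.

The barrier is a worst-case result. Its hard inputs are rare and depend on the oracle, and it does not cover verifiers with oracle-dependent advice. We do not know whether a similar barrier holds for uniformly random inputs.

\paragraph{Empirical.}
Real judgments are correlated, and the permutation example shows that correlation can matter. A natural experiment would estimate suspicions by running both arguments on judgments sampled from a model of the human. One could then measure the spill of the arguments that language models actually produce.

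\paragraph{Zooming out.}
Stability lets a judge assess one argument in isolation. A counterargument changes the task to choosing between two. Under the assumptions above, that choice can take exponentially fewer judgments than checking either argument.

\appendix

\section{Proof of Theorem~\ref{thm:protocol}}

\subsection{The Local Lemma for unions}

A set $S$ of coordinates \emph{forces} an event $X$ at a point $z$ if every point that agrees with $z$ on $S$ lies in $X$.

\begin{theorem}[Dual BKR inequality \cite{KSS}]\label{thm:kss}
Let $X,Y$ be events in a finite product probability space, and let $z,z'$ be independent samples. The probability that there are disjoint sets $S,S'$ such that $S$ forces $X$ at $z$ and $S'$ forces $Y$ at $z'$ is at most $\Pr[X\cap Y]$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:lll}]
All patterns below belong to the given family. For a set $W$ of variables, let $f(W)$ be the probability that no pattern with domain inside $W$ occurs. Then $f(\emptyset)=1$. We prove by induction on $|W|$ that
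\begin{equation}\label{eq:induction}
f(W)\geq(1-1/k)\,f(W\setminus\{v\})\qquad\text{for all }v\in W.
\end{equation}
This shows that $f$ is positive everywhere, which proves the lemma.

Let $X$ be the event that some pattern $\tau$ with $v\in\dom\tau\subseteq W$ occurs. Let $Y$ be the event that some pattern with domain inside $W\setminus\{v\}$ occurs. Then
\[
f(W\setminus\{v\})-f(W)=\Pr[X]-\Pr[X\cap Y].
\]
For each $z\in X$, choose a pattern witnessing this, and call its domain $S(z)$. This set forces $X$ at $z$. If a pattern with domain inside $W\setminus S(z)$ occurs at $z'$, then its domain forces $Y$ at $z'$ and is disjoint from $S(z)$. So Theorem~\ref{thm:kss} gives
\[
\Pr[X\cap Y]\geq\E_z\bigl[\mathbf 1_X(z)\,\bigl(1-f(W\setminus S(z))\bigr)\bigr].
\]
The set $W\setminus S(z)$ arises from $W\setminus\{v\}$ by removing at most $k-1$ variables. By the induction hypothesis,
\[
f(W\setminus S(z))\leq(1-1/k)^{-(k-1)}f(W\setminus\{v\})\leq e\,f(W\setminus\{v\}).
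\]
Combining the three displays,
\[
f(W\setminus\{v\})-f(W)\leq e\Pr[X]\,f(W\setminus\{v\})\leq\tfrac1k\,f(W\setminus\{v\}),
\]
which is \eqref{eq:induction}.
\end{proof}

\subsection{The protocol reaches a verdict}

Call $\sigma$ \emph{live} if neither argument is disqualified at $\sigma$.

\begin{lemma}\label{lem:terminate}
For any clashing pair, the probability that the protocol asks $Q$ questions and is still in a live state is at most $e^{-m}$.
\end{lemma}

\begin{proof}
Write $Z=Z_a\cup Z_b$, and let $\sigma$ be live. Take all failing branches of checks of $a$ and $b$ that are consistent with $\sigma$, and restrict them to the unasked questions. These patterns are nonempty because $\sigma$ is live. One of them always occurs because the arguments clash.

Given $\sigma$, the unasked judgments are independent. So Lemma~\ref{lem:lll} yields an unasked $v$ with $\Pr[v\in Z\mid\sigma]>1/(ek)$, and hence $\max(p_a(v),p_b(v))>1/(2ek)$. The question that the protocol chooses therefore lies in $Z$ with conditional probability more than $1/(2ek)$.

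Continue the protocol from a live state $\sigma_0$, ignoring the budget, and let $N$ be the number of further questions. They are distinct, so at most $|Z\setminus\dom\sigma_0|$ of them lie in $Z$. Taking expectations,
\[
\frac{\E[N\mid\sigma_0]}{2ek}\leq\E\bigl[\,|Z\setminus\dom\sigma_0|\bigm|\sigma_0\bigr]\leq2R.
\]
By Markov's inequality, $\Pr[N\geq30kR\mid\sigma_0]\leq4e/30<1/e$. This holds from every live state, and $Q=m\cdot30kR$. Applying it to $m$ consecutive blocks of questions proves the lemma.
\end{proof}

\subsection{The honest argument survives}

For a nonempty event $C$ in a product space, define
\[
d_T(z,C)=\sup_{\lambda\geq0,\ \|\lambda\|_2=1}\ \min_{y\in C}\ \sum_{v:\,z_v\neq y_v}\lambda_v.
\]
Talagrand's inequality \cite{Talagrand} states that $\Pr[C]\cdot\Pr[d_T(z,C)\geq\theta]\leq e^{-\theta^2/4}$ for all $\theta\geq0$.

\begin{lemma}\label{lem:survive}
Let $a$ have spill at most $\Delta$, and fix any $b$ that clashes with it. The probability that $a$ is flawless and is disqualified is at most $e^{-m}$.
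\end{lemma}

\begin{proof}
Suppose that $\pi_a(\sigma)\geq e^{-m}$. Work in the product space of the unasked judgments, and let $C$ be the event that $a$ is flawless.

Suppose that $z$ has $i\geq1$ disjoint failing checks. Every $y\in C$ differs from $z$ on some question read by each of them. Together they read at most $ki$ unasked questions. Taking $\lambda$ constant on these questions gives $d_T(z,C)\geq\sqrt{i/k}$. Hence $\Pr[\nu_a\geq i\mid\sigma]\leq e^{m-i/(4k)}$, and
\[
\E[\nu_a\mid\sigma]\leq\int_0^\infty\min\{1,e^{m-u/(4k)}\}\,du=4k(m+1).
\]
The spill bound now gives
\[
\sum_{v\notin\dom\sigma}p_a(v)\leq\Delta\bigl(1+4k(m+1)\bigr)\leq R.
\]

A flawless $a$ has no failing check, so it can be disqualified only if the protocol reaches a state with $\pi_a(\sigma)<e^{-m}$. Condition on the first such state. Reaching it is determined by the judgments that it records, so $a$ is flawless with conditional probability $\pi_a(\sigma)<e^{-m}$.
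\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
There are at most $2^{2s}$ ordered pairs $(a,b)$. The bad events of Lemmas~\ref{lem:terminate} and~\ref{lem:survive} therefore have total probability at most $2^{2s}\cdot2e^{-m}\leq\gamma$. Suppose that none of them occurs, and that $a$ is flawless with spill at most $\Delta$. Then some argument is disqualified within the budget, and $a$ is not. So $a$ wins.
\end{proof}

\subsection{Equilibria and fixed arguments}

\begin{proof}[Proof of Corollary~\ref{cor:nash}]
Assume the event of Theorem~\ref{thm:protocol}, and note that the protocol is symmetric in $a$ and $b$. The correct answer with its flawless argument earns $1$ against every incorrect answer and $0$ against every correct one. Let $u$ be the payoff to $A$ in the approximate equilibrium. Each player could deviate to this strategy, so
\[
\Pr[B\text{ is wrong}]\leq u+\alpha,\qquad\Pr[A\text{ is wrong}]\leq-u+\alpha.
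\]
Adding the two inequalities proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Order the checks. Let $S_c$ be the set of questions read by the first failing check of $c$, with $S_c=\emptyset$ if $c$ is flawless. Put $\delta=\epsilon^2/k$. While some unasked $v$ has $\Pr[v\in S_a\cup S_b\mid\sigma]\geq\delta$, ask it. Since $|S_a\cup S_b|\leq2k$, the expected number of questions is at most $2k/\delta$.

Take two independent completions $z,z'$ of the final $\sigma$. The sets $S_a(z)$ and $S_b(z')$ share an unasked question with probability at most $k\delta$. By Theorem~\ref{thm:kss},
\[
\Pr[\text{both arguments are flawed}\mid\sigma]\geq(1-\pi_a(\sigma))(1-\pi_b(\sigma))-k\delta.
\]
The arguments clash, so the left side equals $1-\pi_a(\sigma)-\pi_b(\sigma)$. Thus $\pi_a(\sigma)\pi_b(\sigma)\leq\epsilon^2$, and the judge rejects the less plausible argument.
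\end{proof}

\section{Proof of Theorem~\ref{thm:hierarchy}}\label{app:hierarchy}

It suffices to treat one fixed $j\geq1$. All estimates in this section are for sufficiently large $n$.

\subsection{Coins with one-sided certificates}

We use the Sipser formulas, indexed by their bottom fan-in and negated if necessary so that the root is an OR.

\begin{theorem}[{\cite[Theorem 7]{RST}}]\label{thm:rst}
There are explicit formulas $f_n$ of depth $j+1$, with $2^{\Theta(n)}$ variables, bottom fan-in $n$ and an OR at the root, and there is $\epsilon=2^{-\Omega(n)}$, such that the following holds. Every circuit of depth $j+1$ and size $2^{\poly(n)}$ with an AND at the root agrees with $f_n$ on at most a $1/2+\epsilon$ fraction of inputs.
\end{theorem}

Explicit means that the fan-ins can be computed in time $\poly(n)$, as in the oracle application in \cite{RST}.\footnote{The fan-ins below the root have closed forms. The root fan-in is needed only to within one, since this changes $f_n$ on a $2^{-\Omega(n)}$ fraction of inputs.} Applying the theorem to the two constant circuits gives $|\Pr[f_n=1]-1/2|\leq\epsilon$.

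Let $r=2^\ell$ be the least power of two that is at least $n^3$. A \emph{coin} is the conjunction of $2\ell$ copies of $f_n$ on disjoint oracle bits, and it is \emph{heads} if it is true. Its probability of heads is
\[
p=r^{-2}\bigl(1\pm2^{-\Omega(n)}\bigr).
\]
A \emph{witness} for a coin names a true child of the root in each copy. Witnesses have polynomial length and can be checked in $\Pi_{j-1}^{\cO}$. A coin has a witness exactly when it is heads.

\begin{lemma}\label{lem:coin}
Fix a randomized machine running in time $\poly(n)$ with a $\Sigma_{j-1}^{\cO}$ oracle. Fix its input, and fix all oracle bits outside one coin. The probability of any given output differs by at most $\epsilon'=8\ell\epsilon$ between conditioning on heads and conditioning on tails.
\end{lemma}

\begin{proof}
By averaging, we may fix the machine's random bits. Let $g$ indicate the given output. Both $g$ and $1-g$ are $\Pi_j^{\cO}$ predicates. So, as functions of the oracle bits, both have circuits of depth $j+1$ and size $2^{\poly(n)}$ with an AND at the root \cite{FSS}. This remains true when bits are fixed, and when a fixed auxiliary oracle is hardwired.

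Leave only one copy of $f_n$ unfixed. Theorem~\ref{thm:rst} gives $|\Pr[g=f_n]-1/2|\leq\epsilon$. Write $g_c=\Pr[g=1\mid f_n=c]$ and $\Pr[f_n=1]=1/2+\eta$. Then
\[
\Pr[g=f_n]=\tfrac12+\tfrac12(g_1-g_0)+\eta\,(g_1+g_0-1),
\]
so $|g_1-g_0|\leq4\epsilon$.

Now change the values of the $2\ell$ copies one at a time. This shows that any two vectors of values give conditional expectations of $g$ within $8\ell\epsilon$ of each other. Heads is one such vector, and tails is a mixture of the others.
\end{proof}

\subsection{The language}

Put $t=r^2$ and $\Lambda=r^3$. Let $\beta_i$ be the probability that exactly $i$ of $\Lambda$ independent coins are heads. Let $\beta_t^\circ$ be the value that $\beta_t$ would have if $p$ were exactly $r^{-2}$, and set $M=\lceil2n/\beta_t^\circ\rceil$. The integer $M$ has $\poly(n)$ bits and can be computed in time $\poly(n)$. Since $\beta_t/\beta_t^\circ\to1$,
\begin{equation}\label{eq:mass}
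n\leq M\beta_t\leq3n.
\end{equation}
From the identity $\beta_{i+1}/\beta_i=(\Lambda-i)p/((i+1)(1-p))$, we get $\beta_{i+1}\leq(2/r)\beta_i$ for $i\geq t$, and
\begin{equation}\label{eq:ratios}
\sum_{i>t}\beta_i\leq\frac4r\,\beta_t,\qquad\beta_{t-1}\leq2r\,\beta_t.
\end{equation}

For each $n$, reserve oracle bits for $M$ \emph{rows} of $\Lambda$ coins each. For every row $u$ and every set $J\subseteq\{1,\dots,\Lambda\}$ of size $t-1$, reserve $2\ell$ further bits. Say that $J$ is \emph{admitted} in row $u$ if these bits are all zero, which has probability $1/t$. All reserved bits are distinct, also across different $n$, and have addresses computable in time $\poly(n)$.

A \emph{listing} $y$ consists of $1^n$, a row $u$, a set $J$ of size $t-1$, and a purported witness for each coin of $J$ in row $u$. It is \emph{valid} if $J$ is admitted and all these witnesses are correct. Validity is a $\Pi_{j-1}^{\cO}$ predicate. Define
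\[
L_j=\{(y,i):\ y\text{ is a valid listing},\ i\notin J,\ \text{and coin $i$ of row $u$ is heads}\}.
\]

\begin{lemma}\label{lem:unique}
With probability $1$, for all large $n$, a valid listing exists, and the row of every valid listing has exactly one head outside $J$.
\end{lemma}

\begin{proof}
The second statement can fail in two ways. Some row may have more than $t$ heads, or the heads of some row may form an admitted set of size $t-1$. By \eqref{eq:mass} and \eqref{eq:ratios}, these events have total probability at most
\[
M\Bigl(\frac4r\,\beta_t+\frac{2r\beta_t}{t}\Bigr)=\frac{6M\beta_t}{r}\leq\frac{18}{n^2}.
\]

A row with $t$ heads has $t$ subsets of heads of size $t-1$. One of them is admitted with probability $1-(1-1/t)^t\geq1/2$. The rows are independent, so no valid listing exists with probability at most $(1-\beta_t/2)^M\leq e^{-n/2}$.

Both bounds are summable over $n$, so the Borel--Cantelli lemma applies.
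\end{proof}

The language $L_j$ is in $\Sigma_j^{\cO}$ for every oracle: guess a witness for coin $i$. For the complement, we may discard syntactically malformed inputs. When the conclusion of Lemma~\ref{lem:unique} holds at $n$, we have $(y,i)\notin L_j$ if and only if
\begin{equation}\label{eq:complement}
y\text{ is not valid},\quad\text{or}\quad i\in J,\quad\text{or}\quad\text{some coin }i'\notin J\cup\{i\}\text{ of row }u\text{ is heads}.
\end{equation}
This is a $\Sigma_j^{\cO}$ condition. Each exceptional $n$ contributes only finitely many well-formed inputs, which can be hardwired. Hence $L_j\in\Sigma_j^{\cO}\cap\Pi_j^{\cO}$ with probability $1$.

\subsection{Hardness}

Call a pair $(u,J)$ \emph{tight} if $J$ is admitted in row $u$, all its coins are heads, and the row has exactly one other head. If all coins of $J$ are heads, let $y(u,J)$ be the listing that uses the lexicographically first witness for each. This string depends only on the oracle bits of the coins in $J$.

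\begin{lemma}\label{lem:hard}
Fix a randomized polynomial-time machine $F$ with a $\Sigma_{j-1}^{\cO}$ oracle. With probability $1$, for all large $n$ and every tight pair $(u,J)$, the probability that $F(y(u,J))$ outputs the index of the remaining head is less than $1/2$.
\end{lemma}

\begin{proof}
Fix $(u,J)$, and let $h=\Lambda-t+1\geq r^3/2$ be the number of unlisted coins in row $u$. Condition on all oracle bits outside these coins, in any way that makes $J$ admitted and all its coins heads. This fixes the input to $F$ and leaves the unlisted coins independent.

Let $E_i$ be the event that coin $i$ is the only unlisted head, and let $E_0$ be the event that there is no unlisted head. Applying Lemma~\ref{lem:coin} to coin $i$, and averaging over the other unlisted coins,
\[
\Pr[F\text{ outputs }i\mid E_i]\leq\Pr[F\text{ outputs }i\mid E_0]+\epsilon'.
\]
The $h$ events $E_i$ with $i\notin J$ are equally likely. Given that $(u,J)$ is tight, $F$ therefore succeeds with probability at most $1/h+\epsilon'\leq2/h$.

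The expected number of tight pairs is $M\beta_t\cdot t\cdot(1/t)\leq3n$. So the sum of the success probabilities of $F$ over all tight pairs has expectation at most $6n/h$. By Markov's inequality, this sum reaches $1/2$ with probability at most $12n/h\leq24/n^8$. The Borel--Cantelli lemma completes the proof.
\end{proof}

There are countably many descriptions of a machine together with its $\Sigma_{j-1}$ oracle. So with probability $1$, the conclusion of Lemma~\ref{lem:hard} holds for all of them, and by Lemma~\ref{lem:unique} tight pairs exist for all large $n$.

Suppose that $L_j\in\cl{BPP}^{\Sigma_{j-1}^{\cO}}$ for such an oracle. Amplify the algorithm and test $(y,i)$ for each of the $\Lambda$ indices $i$. This finds the remaining head of every tight pair with probability at least $1/2$, which is a contradiction. Theorem~\ref{thm:hierarchy} follows. \qed

\section{Proof of Theorem~\ref{thm:barrier}}

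Take $L=L_2$ from Appendix~\ref{app:hierarchy}. It can be decided in time $2^{\poly(n)}$ by reading all relevant oracle bits.

\paragraph{The arguments.}
For $j=2$, a witness is correct exactly when each of exponentially many clauses of width $n$ is satisfied. These clauses use disjoint variables, and we make each of them a check.

An argument for $(y,i)\in L$ requires $i\notin J$ and names a witness for coin $i$. Its checks are the admission bits of $J$, the clauses of all witnesses in $y$, and the clauses of the new witness.

An argument for $(y,i)\notin L$ names one case of \eqref{eq:complement}.
\begin{itemize}
\item To claim that $y$ is not valid, it names one violated clause or nonzero admission bit, and has a single check confirming this.
\item If $i\in J$, or the input is malformed, no check is needed.
\item To claim that another coin $i'\notin J\cup\{i\}$ is heads, it names a witness and has that witness's clauses as checks.
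\end{itemize}
Items 1 and 2 follow from Lemma~\ref{lem:unique}.

\paragraph{Stackelberg equilibria.}
Let $A$ submit an answer and an argument for it, and let $B$ name a check. Player $A$ receives $-1$ if the submission is ill-formed or the named check fails, and $1$ otherwise. Since $\alpha<1$, an approximate best response names a failing check whenever there is one. So a flawless argument earns $1$ and every other submission earns $-1$. An approximately optimal leader submits a flawless argument, and hence the correct answer. This proves item 3.

\paragraph{Nash equilibria.}
We use the following result of Fortnow, Impagliazzo, Kabanets and Umans \cite{FIKU}. Given a circuit for the Boolean payoff matrix of a zero-sum game, and given $\delta>0$, a zero-error algorithm with an $\cl{NP}$ oracle finds explicit mixed strategies for both players that guarantee the value to within $\delta$. Its expected time is polynomial in the circuit size and $1/\delta$. The algorithm uses the circuit only by evaluating it, inside and outside $\cl{NP}$ queries, so the result relativizes.

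Suppose that $V$ is Nash-truthful for $L$, with polynomial $P$. Make the game at $x$ deterministic by letting each player also choose a string, and running $V$ with the XOR of the two strings as its randomness. Either player can make this randomness uniform. So the new game has the same value as the old one, and a $\delta$-optimal strategy in the new game gives a $\delta$-optimal strategy in the old one when its string is discarded.

Take $\delta=1/(2P(|x|))$. The two strategies found by the algorithm then form a $1/P(|x|)$-approximate Nash equilibrium. For all but finitely many $x$, the more likely answer under $A$'s strategy is $L(x)$. Thus $L_2\in\cl{BPP}^{\cl{NP}^{\cO}}$, which has probability $0$ by Appendix~\ref{app:hierarchy}. This proves item 4. \qed

\end{document}
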